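# One hidden unit suffices to prove the approximate Representer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kůrková and Sanguineti estimated how closely networks with \(n\) kernel units approach the global minimum of a regularized empirical error. Their estimate is proved here, with its original constants, without any result on rates of \(n\)-term approximation. If \(n\) is at least the sample size, the global minimizer is admissible. Otherwise, the bound is already met by the zero function or by one unit centered where the global minimizer has its largest absolute value. The two accompanying estimates of distance from the minimizer are false as printed, and they are proved with the best possible correcting factors.

## 1 Introduction

A network trained on \(m\) input/output pairs should fit these pairs and also behave regularly between them. A common way to combine the two requirements is to minimize the mean square error plus a multiple of the squared norm of a reproducing kernel Hilbert space. By the Representer Theorem (see, e.g., [4]), the minimizer is a network with \(m\) kernel units. When \(m\) is large, one wants to know how much is lost by allowing only \(n\) units.

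An answer is given by the approximate Representer Theorem of Kůrková and Sanguineti [7, Theorem 4.3]; see also [8], [9], [10]. Its derivation has three ingredients:

- the Maurey–Jones–Barron theorem on \(n\)-term approximation [12], [5], [3];
- a general theorem on the extended Ritz method;
- estimates of the moduli of continuity and convexity of the error functional.

The shortest earlier route known to us replaces the last two ingredients by an expansion of the functional around its minimizer. Arguments of this type are standard in sparse convex optimization, where they give rates of order \(1/n\) (see [13], and [15] for sparse kernel regression). They still require a good \(n\)-term approximant, which is produced by random sampling or by a greedy recursion.

We show that this remaining ingredient can be dropped too. Only the case \(n<m\) needs an argument, and in that range the factor \(m\) in the constants of [7] outweighs the factor \(1/\sqrt n\). It is then enough to compare two explicit functions, zero and a single kernel unit. The proof uses no sampling, induction or moduli, and it assumes only the defining properties of a reproducing kernel. The inequalities that enter it are classical and are proved below. What we have not found in the literature is the reduction to one unit.

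Section 2 fixes notation. Section 3 compares the error functional with the squared distance from its minimizer and chooses the unit. Section 4 proves the theorem, shows that the corrections to its last two parts are necessary, and explains how the factor \(m\) can be removed.

## 2 Preliminaries

Let \(\Omega\subset\mathbb R^d\) be compact and let \(K:\Omega\times\Omega\to\mathbb R\) be a *Mercer kernel*, i.e., continuous, symmetric and positive semidefinite. Its reproducing kernel Hilbert space \(\mathcal H_K\) [1] contains the functions \(K_x=K(x,\cdot)\), and \(f(x)=\langle f,K_x\rangle_K\) for all \(f\in\mathcal H_K\) and \(x\in\Omega\). Since \(K\) is continuous, so is every \(f\in\mathcal H_K\). Put

\[
\|f\|_C=\max_{x\in\Omega}|f(x)|,\qquad s_K=\sup_{x\in\Omega}\sqrt{K(x,x)},\qquad c_K=\sup_{x,x'\in\Omega}|K(x,x')|.
\]

As \(\|K_x\|_K^2=K(x,x)\), the Cauchy–Schwarz inequality gives \(c_K=s_K^2\) and

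\[
\|f\|_C\le s_K\|f\|_K. \tag{1}
\]

Let \(G_K=\{K_x:x\in\Omega\}\), and let \(\operatorname{span}_nG_K\) be the set of linear combinations of at most \(n\) elements of \(G_K\). The *\(G_K\)-variation* [6] of \(g\in\mathcal H_K\) is

\[
\|g\|_{G_K}=\inf\{\lambda>0: g/\lambda\in\operatorname{cl\,conv}(G_K\cup-G_K)\}.
\]

The continuous linear functional \(\langle f,\cdot\rangle_K\) is at most \(\|f\|_C\) on \(G_K\cup-G_K\), and hence on its closed convex hull. So for \(g\) of finite variation we have the well-known inequality (cf. [11])

\[
\langle f,g\rangle_K\le\|f\|_C\,\|g\|_{G_K}. \tag{2}
\]

An *\(\varepsilon\)-minimizer* of a functional \(\Phi\) over a set \(M\) is an element \(g\in M\) with \(\Phi(g)<\inf_M\Phi+\varepsilon\).

## 3 Learning from data as approximation of the minimizer

Fix data \((x_1,y_1),\dots,(x_m,y_m)\in\Omega\times\mathbb R\) and \(\gamma>0\), and put \(b=\max_i|y_i|\). The *regularized empirical error* is

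\[
\mathcal E_{\gamma,K}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2.
\]

The matrix \(\mathbf K=(K(x_i,x_j))_{i,j}\) is positive semidefinite, so the system \((\mathbf K+\gamma m\mathbf I)w=y\) has a unique solution. Define

\[
g^*=\sum_{i=1}^m w_iK_{x_i},\qquad \Delta=(s_K\|g^*\|_{G_K})^2-\|g^*\|_K^2.
\]

Note that \(\|g^*\|_{G_K}\le\sum_i|w_i|<\infty\).

The first proposition is the usual completion of the square. It shows in particular that \(g^*\) is the unique minimizer of \(\mathcal E_{\gamma,K}\), so the Representer Theorem need not be assumed.

**Proposition 3.1** *We have \(\gamma\|g^*\|_K\le bs_K\), and for every \(g\in\mathcal H_K\),*

\[
\gamma\|g-g^*\|_K^2\le\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^*)\le(c_K+\gamma)\|g-g^*\|_K^2. \tag{3}
\]

**Proof.** The linear system says that \(y_i-g^*(x_i)=\gamma mw_i\). Hence for every \(h\in\mathcal H_K\),

\[
\gamma\langle g^*,h\rangle_K=\frac1m\sum_{i=1}^m(y_i-g^*(x_i))\,h(x_i). \tag{4}
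\]

Taking \(h=g^*\) and using (1), we get \(\gamma\|g^*\|_K^2\le\frac1m\sum_iy_ig^*(x_i)\le bs_K\|g^*\|_K\), which gives the first claim.

Now take \(h=g-g^*\). By (4), the terms linear in \(h\) cancel in the expansion of \(\mathcal E_{\gamma,K}(g^*+h)\), leaving

\[
\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^*)=\frac1m\sum_{i=1}^mh(x_i)^2+\gamma\|h\|_K^2.
\]

By (1), the first term on the right lies between \(0\) and \(c_K\|h\|_K^2\). ∎

The second proposition chooses the unit, in the same way as a single step of the greedy methods of [5], [3].

**Proposition 3.2** *For every \(f\in\mathcal H_K\) there is \(u\in\operatorname{span}_1G_K\) such that*

\[
\|f-u\|_K^2\le\|f-g^*\|_K^2+\Delta.
\]

**Proof.** Let \(|f|\) attain its maximum at \(z\). Put \(u=\pm\|g^*\|_{G_K}K_z\), with the sign chosen so that \(\langle f,u\rangle_K=\|f\|_C\|g^*\|_{G_K}\). By (2), \(\langle f,u\rangle_K\ge\langle f,g^*\rangle_K\). Therefore

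\[
\|f-u\|_K^2\le\|f\|_K^2-2\langle f,g^*\rangle_K+(s_K\|g^*\|_{G_K})^2=\|f-g^*\|_K^2+\Delta.\qquad∎
\]

The main theorem uses only the case \(f=g^*\). It says that \(\Delta\ge0\) and that some single unit lies within distance \(\sqrt\Delta\) of \(g^*\).

## 4 A short proof of the approximate Representer Theorem

As in [7], let \(\alpha(t)=a_2t^2+a_1t\), where

\[
a_1=2\big(mc_K\|g^*\|_K+mb\sqrt{c_K}+\gamma\|g^*\|_K\big),\qquad a_2=mc_K+\gamma.
\]

The statement in [7] contains two undefined symbols. We read the \(f\) in its formula for \(a_1\) as \(g^*\). We read the numerator under its square roots, which contains "\(\operatorname{tr}(g^*)\)", as \(\Delta\), the quantity supplied by the Maurey–Jones–Barron theorem from which that statement is derived.

**Theorem 4.1** *Let \(\Omega\subset\mathbb R^d\) be compact, \(K\) a Mercer kernel, \(\gamma>0\), and let \(\mathcal E_{\gamma,K}\), \(g^*\), \(\Delta\) be as in Section 3. Let \(\{\varepsilon_n\}\) be positive reals tending to zero, and let \(g_n\) be an \(\varepsilon_n\)-minimizer of \(\mathcal E_{\gamma,K}\) over \(\operatorname{span}_nG_K\). Then for every positive integer \(n\):*

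*(i)* \(\displaystyle\inf_{g\in\operatorname{span}_nG_K}\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^*)\le\alpha\big(\sqrt{\Delta/n}\big)\);

*(ii)* \(\mathcal E_{\gamma,K}(g_n)-\mathcal E_{\gamma,K}(g^*)\le\alpha\big(\sqrt{\Delta/n}\big)+\varepsilon_n\), *and \(\{g_n\}\) is a minimizing sequence for \(\mathcal E_{\gamma,K}\) over \(\mathcal H_K\);*

*(iii)* \(\displaystyle\|g_n-g^*\|_K^2\le\frac1\gamma\Big(\alpha\big(\sqrt{\Delta/n}\big)+\varepsilon_n\Big)\);

*(iv)* \(\displaystyle\|g_n-g^*\|_C^2\le\frac{c_K}\gamma\Big(\alpha\big(\sqrt{\Delta/n}\big)+\varepsilon_n\Big)\).

**Proof.** (i) If \(n\ge m\), then \(g^*\in\operatorname{span}_nG_K\) and the left-hand side is zero.

Let \(n<m\). The zero function is at distance \(\|g^*\|_K\) from \(g^*\), and by Proposition 3.2 some unit is at distance at most \(\sqrt\Delta\). The nearer of the two, \(v\in\operatorname{span}_1G_K\), therefore satisfies \(\|v-g^*\|_K^2\le\|g^*\|_K\sqrt\Delta\). By both claims of Proposition 3.1,

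\[
\mathcal E_{\gamma,K}(v)-\mathcal E_{\gamma,K}(g^*)\le\big(c_K\|g^*\|_K+bs_K\big)\sqrt\Delta\le\frac{a_1\sqrt\Delta}{2m}\le a_1\sqrt{\Delta/n}\le\alpha\big(\sqrt{\Delta/n}\big).
\]

The inequality in (ii) follows from (i) and the definition of \(g_n\), and its right-hand side tends to zero. Part (iii) follows from (ii) and (3), and part (iv) from (iii) and (1). ∎

Parts (i) and (ii) are those of [7], except that a superfluous \(\varepsilon_n\) is omitted from (i) and the hypothesis \(\|g^*\|_{G_K}<\infty\), which always holds, is omitted from (ii).

Parts (iii) and (iv) are printed in [7] with the factors \(1\) and \(\sqrt{c_K}\) in place of \(1/\gamma\) and \(c_K/\gamma\). The parameter \(\gamma\) is lost in [7, Proposition 4.2], where the modulus of convexity is given as \(t^2\) instead of the standard \(\gamma t^2\). The printed inequalities are false in general, because our factors cannot be lowered.

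**Proposition 4.2** *For any prescribed positive values of \(\gamma\) and \(c_K\), the factors \(1/\gamma\) in (iii) and \(c_K/\gamma\) in (iv) are the smallest possible.*

**Proof.** Take \(\Omega=[0,1]\), \(K(x,x')=cxx'\) with \(c>0\), and the single data pair \((0,0)\). Then \(c_K=c\), \(g^*=0\), \(\mathcal E_{\gamma,K}(g^*)=0\) and \(\Delta=0\). For \(0<\theta<1\), put

\[
g_n=\sqrt{\theta\varepsilon_n/(\gamma c)}\;K(1,\cdot).
\]

Since \(g_n(0)=0\), we have \(\mathcal E_{\gamma,K}(g_n)=\theta\varepsilon_n\), so \(g_n\) is an \(\varepsilon_n\)-minimizer. Moreover,

\[
\|g_n-g^*\|_K^2=\frac{\theta\varepsilon_n}{\gamma},\qquad\|g_n-g^*\|_C^2=\frac{c\,\theta\varepsilon_n}{\gamma}.
\]

As \(\alpha(0)=0\) and \(\theta\) may be arbitrarily close to \(1\), the claim follows. ∎

Thus Theorem 4.1 implies the printed inequalities for every pair \((\gamma,c_K)\) for which they are generally valid. The conditions are \(\gamma\ge1\) for (iii) and \(\gamma\ge\sqrt{c_K}\) for (iv). If (iv) is read literally, with \(\|\cdot\|_K\) on the left, it is generally valid exactly when \(\gamma\sqrt{c_K}\ge1\), and then it follows from our (iii). The placement of \(\varepsilon_n\) inside \(\alpha\) in the printed (iii) fails for every \(\gamma\): in the example, \(\alpha(\varepsilon_n)=(c+\gamma)\varepsilon_n^2<\theta\varepsilon_n/\gamma\) for large \(n\).

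The proof of Theorem 4.1 relies on the factor \(m\) in \(a_1\). It shows that for \(n<m\) the estimate of [7] guarantees no more than one unit achieves. To obtain an estimate without this factor, it is enough to apply Proposition 3.2 repeatedly. The result is not needed above, and its method is known: the recursion is the herding procedure of Welling [14], identified as a conditional gradient method in [2], and it recovers the Maurey–Jones–Barron bound.

**Proposition 4.3** *Theorem 4.1 remains true with \(\alpha(\sqrt{\Delta/n})\) replaced throughout by \((c_K+\gamma)\Delta/n\).*

**Proof.** Put \(r_0=0\). Given \(r_{k-1}\), let \(u_k\) be the unit provided by Proposition 3.2 for \(f=r_{k-1}+g^*\), and put \(r_k=f-u_k\). Then \(\|r_k\|_K^2\le\|r_{k-1}\|_K^2+\Delta\), and so

\[
\Big\|g^*-\frac1n\sum_{k=1}^nu_k\Big\|_K^2=\frac{\|r_n\|_K^2}{n^2}\le\frac\Delta n.
\]

Now (3) gives (i), and (ii)–(iv) follow as before. ∎

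Since \(c_K+\gamma\le a_2\), this bound is at most the quadratic term of \(\alpha(\sqrt{\Delta/n})\) alone.
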